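# How Wrong Can "Good or Bad" Be? Tight Bounds on the Effects of Degree Correlations in Interdependent Security with Power-Law Responses

Claude

*Autonomous unpublished manuscript*

**Abstract.** La argued from a local analysis that assortative mixing raises the average risk exposure (ARE) of strategic agents when security measures are ineffective, and lowers it when they are effective. Disassortative mixing should do the opposite. We determine how far these predictions extend away from neutral graphs. As in La's case study, an agent facing $r$ attacks chooses an infection probability proportional to $r^{-\chi}$, with $\chi\ne1$. We derive risk exposures from the infections of neighbors, and define (dis)assortativity by quadrant dependence.

The prediction of harm holds up to a constant factor on all graphs exactly when $\chi\le 1/2$ or $1<\chi\le(3+\sqrt5)/2$. In the limit of negligible direct attacks, the factor is one. The prediction of benefit fails by an unbounded factor for every $\chi\neq1$. In each case, we find the worst reversal up to constants, as a function of the ratio of the largest to the smallest degree. Connected graphs with three distinct degrees attain the unbounded reversals.

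## I. Introduction

In interdependent security (IDS), the risk faced by an agent depends on the precautions taken by its neighbors [1]. Agents with different degrees take different precautions. Hence the number of attacks in a network depends on which degrees tend to be adjacent, even when the degree distribution is fixed.

La [2] studied this dependence using a population game, and measured security by the *average risk exposure* (ARE), the expected number of attacks per directed edge. His case study assumes that an agent expecting $r$ attacks invests until its infection probability is proportional to $r^{-\chi}$. It reaches the following comparison with a neutral graph.

| | Assortative graph | Disassortative graph |
|---|---|---|
| Ineffective measures ($\chi<1$) | higher ARE | lower ARE |
| Effective measures ($\chi>1$) | lower ARE | higher ARE |

The argument is confined to a neighborhood of the neutral graph. La suspected that his finding holds much more widely, and left the extension open. Our goal is to find out which entries of the table survive far from neutrality, and by how much the others can fail. An example shows the difficulty.

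⋄ **Servers with dedicated clients:** Suppose that security measures are ineffective, so that heavily attacked servers are infected often. Connecting the servers to small clients rather than to each other appears to shelter them. However, a client whose contacts are all servers is itself infected often, and it passes these infections back. Thus the degree of a neighbor can be a poor guide to the risk it poses.

### A. Summary and main contributions

Call a graph *adverse* if the table predicts a higher ARE, and *favorable* if it predicts a lower one. Let $R$ be the equilibrium ARE divided by its neutral value for the same degree distribution. Let $\Delta$ bound the ratio of the largest to the smallest degree, and put $\chi^\star=(3+\sqrt5)/2\approx2.618$.

**S1.** If $\chi\le1/2$ or $1<\chi\le\chi^\star$, then $R$ is bounded below by a positive constant at every equilibrium of every adverse graph. When direct attacks are negligible, $R\geq 1$. This follows from an inequality that holds on all graphs and is exact to first order at the neutral graph.

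**S2.** Both thresholds are sharp. If $1/2<\chi<1$ or $\chi>\chi^\star$, the smallest $R$ over adverse graphs decays as a power of $\Delta$. We determine the exponent.

**S3.** Favorable graphs can have arbitrarily large $R$ for every $\chi\ne1$. For $\chi<2$, we determine the exact power of $\Delta$. For $\chi\ge2$, a bounded degree ratio suffices.

We point out the scope of these findings. In [2], the bias in risk exposures is a parameter, called the mixing vector. The case study relates it to assortativity informally, through the number of infections that neighbors suffer. We replace that step with a balance equation, which reproduces the table to first order when direct attacks are negligible (Lemma 2). Our results concern this model, and they do not contradict the local theorem on mixing vectors in [2]. Also, the worst cases range over all degree distributions, and our extremal graphs have large degrees.

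Section II reviews related work, and Sections III and IV set up the model. Section V collects preliminary results. The main results appear in Section VI and are proved in Section VII. Section VIII gives numerical examples, and Section IX concludes.

## II. Related Literature

Kunreuther and Heal [1] introduced IDS, and Lelarge and Bolot [3] analyzed security investments on random graphs. La [4] studied population games on neutral graphs before turning to degree correlations in [2], which is the closest work to ours. Galeotti et al. [5] related degree correlations to the monotonicity of equilibrium actions in network games. We are not aware of earlier tight bounds comparing equilibrium risk on correlated and neutral graphs.

More is known when agents are not strategic. Newman [6] found that assortativity eases percolation, and Van Mieghem et al. [7] related it to the spectral radius. Valdez and La Rocca [8] showed numerically that the percolation threshold need not be monotone in the assortativity coefficient. They also found disassortative networks that percolate earlier than neutral ones. Their main examples have three degrees, and our first example in Section VIII has the shape of their most disassortative network. Thus, reversals of this general kind were known for percolation. Our contribution is to locate them in a game and to determine their size.

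Our tools are classical. Quadrant dependence is due to Lehmann [9]. Inequality (6) below is the discrete Picone inequality, also familiar from the Schur test. The use of Hölder's inequality along edges is in the tradition of Blakley and Roy [10], and the logarithmic contraction in Lemma 1 goes back to Thompson [11]. The role of the lowest eigenvalue in stability parallels that in [12]. The quantity $\kappa$ in Theorem 1 is a normalized general Randić index [13].

## III. Model

The dependence graph is finite and simple, and has no isolated nodes. Table I lists our main notation.

| Symbol | Meaning |
|---|---|
| $d_i$ | degree of population $i$ |
| $J_{ij}$ | fraction of directed edges going from population $i$ to $j$ |
| $w_i$, $P_{ij}$ | $w_i=\sum_jJ_{ij}$ and $P_{ij}=J_{ij}/w_i$ |
| $\mathbb E v$ | $\sum_i w_iv_i$ |
| $\alpha$, $s$, $\psi$ | $\alpha=1-\chi$, $s=\chi-1$ and $\psi=s^2-s-1$ |

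*Table I. Notation. We use $s$ and $\psi$ only when $\chi>1$. In that case, $\psi\le0$ if and only if $\chi\le\chi^\star$.*

### A. Population game model

The agents are divided into populations, each with a common degree. In the *population game*, the populations are the degree classes. In the *graph game*, every agent is its own population. Our bounds cover both games.

Products and powers of vectors are taken entrywise. Since $J$ is symmetric, $\mathbb E[v\,Pv']=\mathbb E[v'Pv]$ for all vectors $v,v'$.

• **Cost function –** An agent in population $i$ expects $\tau_A$ direct attacks, and $e_i$ indirect attacks from each neighbor. It takes its risk $r_i=\tau_A+d_ie_i$ as given, and chooses an investment $a$ to minimize $r_iLp(a)+a$. Here $L$ is the loss per infection and $p(a)$ is the infection probability. Let $p^\star(r)$ be the infection probability at the optimal investment.

**Assumption 1.** *At all risks under consideration, $p^\star(r)=\nu r^{-\chi}$, where $\nu,\chi>0$ and $\chi\ne1$. In particular, limits on investment are inactive.*

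For example, $p(a)=(1+a/\bar a)^{-\gamma}$ on $[0,\infty)$ gives $\chi=\gamma/(\gamma+1)$. For $\chi>1$, one can take $p(a)=(1-a/\bar a)^{\chi/(\chi-1)}$ on $[0,\bar a]$. In both cases, the power law holds for all $r$ above a constant. We also allow the idealization $\tau_A=0$. It is the limit in which all degrees grow proportionally (see Section VII-A).

• **Indirect attacks –** Each infection leads to an attack on each neighbor with probability $\beta_{IA}>0$. An agent of population $j$ suffers $r_jp^\star(r_j)$ infections on average, so we require

$$e_i=\beta_{IA}\sum_jP_{ij}\,r_j\,p^\star(r_j).\tag{1}$$

• **Nash equilibria –** Put $c_0=(\beta_{IA}\nu)^{1/\chi}$, $\tau=\tau_A/c_0$ and $x_i=\beta_{IA}r_ip^\star(r_i)/c_0$. Then $e=c_0Px$, and (1) becomes

$$x=T(x):=(\tau+d\,Px)^\alpha.\tag{2}$$

**Definition 1.** A *Nash equilibrium* (NE) is a positive solution of (2). An NE of the population game is *stable* if it is locally asymptotically stable for $\dot x=T(x)-x$.

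## IV. Average Risk Exposure and the Effects of Network Mixing

### A. Average risk exposure

The ARE is $\mathbb Ee=c_0\mathbb Ex$. Neutral mixing with the same degree distribution corresponds to $J=ww^T$. Its ARE is $c_0e_0$, where

$$e_0=\mathbb E(\tau+d\,e_0)^\alpha.\tag{3}$$

The positive root $e_0$ is unique, because the right side divided by $e_0$ decreases strictly from $\infty$ to $0$. The *relative ARE* of an NE $x$ is

$$R=\mathbb Ex/e_0 .$$

### B. The effects of network mixing

**Definition 2.** A graph is *assortative* if

$$\sum_{i\in U,\,j\in V}J_{ij}\ \ge\ \sum_{i\in U}w_i\sum_{j\in V}w_j\tag{4}$$

for all sets $U=\{i:d_i>t\}$ and $V=\{j:d_j>t'\}$. It is *disassortative* if the reverse inequalities hold. Either property is *strict* if the inequalities are strict whenever $U$ and $V$ are nonempty and proper.

This is quadrant dependence [9]. It fixes the sign of the correlation of every monotone function of degree across an edge. In particular, it is stronger than a sign condition on the assortativity coefficient.

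A graph is *adverse* if it is assortative and $\chi<1$, or disassortative and $\chi>1$. It is *favorable* if it is disassortative and $\chi<1$, or assortative and $\chi>1$. Fix $\chi$, $\tau$ and one of the two games, and define

$$R_-(\Delta)=\inf\{R:\text{ NEs of adverse graphs with }d_{\max}/d_{\min}\le\Delta\},$$

$$R_+(\Delta)=\sup\{R:\text{ NEs of favorable graphs with }d_{\max}/d_{\min}\le\Delta\}.$$

Regular graphs show that $R_-\le1\le R_+$. If the predictions of [2] held globally, both would equal one.

## V. Preliminaries

We write $\lesssim$, $\gtrsim$ and $\asymp$ for comparisons up to positive constants that depend only on $\chi$.

• **A normalized equation –** Given an NE, put

$$y=\frac{x}{e_0},\quad z=Py,\quad f=\frac{(\tau+de_0)^\alpha}{e_0},\quad u=\frac{\tau+de_0z}{\tau+de_0}.$$

Then

$$y=fu^\alpha,\qquad \mathbb Ef=1,\qquad \mathbb Ey=\mathbb Ez=R.\tag{5}$$

Each $u_i$ lies between $1$ and $z_i$, and $u=z$ when $\tau=0$. With $F=\Delta^{|\alpha|}$, we have $f_{\min}\le1\le f_{\max}\le Ff_{\min}$.

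Define $\kappa=\mathbb E[f\,Pf]$. When $\tau=0$,

$$\kappa=\frac{\sum_{i,j}J_{ij}(d_id_j)^\alpha}{(\mathbb Ed^\alpha)^2}.$$

The vector $f$ is monotone in degree. It is therefore a constant plus a combination of indicators of sets $\{d>t\}$, with coefficients of one sign. By (4), $\kappa\ge1$ on assortative graphs and $\kappa\le1$ on disassortative graphs.

• **Existence of equilibria –** The next three lemmas are proved in Section VII-A.

**Lemma 1.** *If $|\alpha|<1$, there is a unique NE $x$, and every positive vector $\hat x$ satisfies*

$$\|\log x-\log\hat x\|_\infty\le\frac{\|\log T(\hat x)-\log\hat x\|_\infty}{1-|\alpha|}.$$

*If $\alpha<0$ and all $P_{ii}>0$, there is at least one NE.*

• **Behavior near neutrality –** To first order, our model agrees with [2].

**Lemma 2.** *Let $\tau=0$ and $J_t=(1-t)ww^T+tJ$. For small $t$, the neutral NE continues to an NE for $J_t$ with*

$$R=1+t\,\frac{1-\chi}{\chi}\,(\kappa-1)+O(t^2),$$

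*where $\kappa$ is computed from $J$.*

• **From matrices to graphs –** A *template* $(d,J)$ consists of distinct positive reals $d_i$ and a symmetric nonnegative matrix $J$ with total sum one and positive row sums. We always evaluate (2) and (3) for a template at $\tau=0$.

A graph is *equitable* if agents of equal degree have equally many neighbors of each degree. On such a graph, an NE of the population game is also an NE of the graph game, with the same $R$.

**Lemma 3.** *Fix $\tau\ge0$ and a strictly assortative (resp. strictly disassortative) template. There are connected equitable graphs $G_k$ with the same strict property, one degree class for each population of the template, and degree ratios tending to that of the template. Their population games satisfy the following.*

*(a) Let $x$ be an NE of the template and $S_{ij}=P_{ij}x_j/(Px)_i$. Suppose that all eigenvalues of $\alpha S$ have real part less than one, as is automatic when $|\alpha|<1$. Then for large $k$, $G_k$ has a stable NE, and its relative ARE tends to that of $x$.*

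*(b) Suppose that $\alpha<0$ and the template has no NE. Then each $G_k$ has an NE, and $R\to\infty$ along every choice of NEs.*

## VI. Main Analytical Results

Assumption 1 is in force throughout. For two ranges of $\chi$, the expansion in Lemma 2 extends to a global lower bound.

**Theorem 1.** *Let $\tau=0$, and suppose that $\chi\le1/2$ or $1<\chi\le\chi^\star$. Then every NE of every graph satisfies*

$$R\ge\kappa^{(1-\chi)/\chi}.$$

*In particular, $R\ge1$ on adverse graphs.*

**Proof:** See Section VII-B. ∎

The next theorem shows that these ranges cannot be enlarged, even at the cost of a constant factor.

**Theorem 2.** *For every $\tau\ge0$, we have $R_-(\Delta)\asymp\Delta^{-\lambda(\chi)}$, where*

$$\lambda(\chi)=\begin{cases}
0,&0<\chi\le\frac12,\\[4pt]
\dfrac{(1-\chi)^2(2\chi-1)}{\chi\,\big(1-2(1-\chi)^2\big)},&\frac12<\chi<1,\\[10pt]
0,&1<\chi\le\chi^\star,\\[4pt]
\dfrac{(\chi-1)(\chi^2-3\chi+1)}{\chi\,(\chi^2-2\chi-1)},&\chi>\chi^\star .
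\end{cases}$$

*When $\lambda(\chi)>0$ and $\Delta$ is large, this order is attained at a stable NE of a connected, strictly adverse graph with three distinct degrees.*

**Proof:** Section VII-C proves the lower bound, and Section VII-E gives the examples. ∎

There is no comparable guarantee for favorable graphs.

**Theorem 3.** *Let $\tau\ge0$. If $\chi<2$, then $R_+(\Delta)\asymp\Delta^{\mu(\chi)}$, where*

$$\mu(\chi)=\begin{cases}
\dfrac{(1-\chi)^3}{\chi},&0<\chi<1,\\[8pt]
\dfrac{(\chi-1)^2}{\chi(2-\chi)},&1<\chi<2.
\end{cases}$$

*If $\chi\ge2$ and $\Delta>4^\chi$, then $R_+(\Delta)=\infty$. In fact, $R$ can be made arbitrarily large at all NEs of the population game simultaneously. The unbounded reversals are attained by connected, strictly favorable graphs with three distinct degrees.*

**Proof:** Section VII-D proves the upper bound, and Section VII-E gives the examples. ∎

The examples exploit one feature of Definition 2. If a group of agents holds a fraction $M$ of the edge ends, (4) compares its internal edges with $M^2$. Those edges can all be attached to a subgroup of weight about $M^2$. The graph then has the required correlation, while the risk of this subgroup is far from that of other agents of comparable degree.

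### A. Case study – role of cost effectiveness of security measures

**Case 1: Ineffective security measures, $\chi<1$.** Consider the family $p(a)=(1+a/\bar a)^{-\gamma}$ used in the numerical study of [2]. At $\tau=0$, assortativity never lowers the ARE if and only if $\gamma\le1$. For every $\gamma$, disassortativity can raise the ARE by an unbounded factor.

**Case 2: Effective security measures, $\chi>1$.** At $\tau=0$, disassortativity never lowers the ARE if and only if $\chi\le\chi^\star$. For $1<\chi<2$, our proof of the upper bound in Theorem 3 applies to all graphs. Hence the worst assortative graph is, up to a constant, as bad as the worst graph of any kind.

## VII. Proofs of Main Results

### A. Proofs of Lemmas 1–3

*Lemma 1.* The map $\log x\mapsto\log T(x)$ is $|\alpha|$-Lipschitz in the maximum norm. The contraction principle gives the first claim.

Now let $\alpha<0$. For $\tau>0$, Brouwer's theorem gives a fixed point in the cube with sides $[0,\tau^\alpha]$, and this fixed point is positive. It satisfies $x_i^{1-\alpha}\le(d_iP_{ii})^\alpha$. By (2), its entries are then also bounded away from zero, uniformly in $\tau\le1$. A subsequential limit handles $\tau=0$. ∎

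*Lemma 2.* The equation is $y=f(P_ty)^\alpha$, with solution $y=f$ at $t=0$. Its linearization in $y$ is $v\mapsto v-\alpha f\,\mathbb Ev$, which is invertible since $\alpha\ne1$. The implicit function theorem gives a smooth branch whose derivative at $t=0$ satisfies $\dot y=\alpha f(\mathbb E\dot y+Pf-1)$. Averaging yields $(1-\alpha)\mathbb E\dot y=\alpha(\kappa-1)$. ∎

*Lemma 3.* Choose rational templates $(\delta^k,J^k)\to(d,J)$ such that all entries of $J^k$ are positive. The strict inequalities persist for large $k$. Choose integers $N_k\to\infty$ such that all $m_{ij}=N_k\delta_i^kP^k_{ij}$ are even integers. Choose integer class sizes $n_i$ proportional to $w_i^k/\delta^k_i$ and larger than all the numbers $m_{jl}$. Then $n_im_{ij}=n_jm_{ji}$.

We can therefore place an $m_{ii}$-regular graph inside class $i$, and a biregular bipartite graph with degrees $m_{ij},m_{ji}$ between classes $i$ and $j$. Let $G_k$ be any connected component. It is equitable, with degrees $N_k\delta^k_i$ and neighbor matrix $P^k$. Since $P^k$ has a unique stationary distribution, the joint matrix of $G_k$ is $J^k$.

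Divide both $x$ and $e_0$ by $N_k^{\alpha/\chi}$. Equations (2) and (3) for $G_k$ become those with data

$$(\delta^k,\ J^k,\ \tau N_k^{-1/\chi})\longrightarrow(d,J,0).$$

This rescaling preserves $R$ and stability, and the rescaled $e_0$ converges to that of the template.

In (a), the Jacobian of $T(x)-x$ is similar to $\alpha S-I$, whose eigenvalues have negative real parts. The claim follows from the implicit function theorem and continuity of eigenvalues.

In (b), NEs exist by Lemma 1. Suppose that $R$ stays bounded along a subsequence. Since $w^k\to w>0$, the rescaled NEs are bounded above. By (2), they are also bounded away from zero. A limit point is then an NE of the template, which is a contradiction. ∎

### B. A proof of Theorem 1

Here $y=fz^\alpha$, and the weights $w_if_i$ form a probability distribution.

First let $0<\alpha<1$. Summing $2f_if_j\le f_i^2y_j/y_i+f_j^2y_i/y_j$ against $J_{ij}$ gives

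$$\kappa\le\mathbb E[f^2z/y]=\mathbb E[fz^{1-\alpha}].\tag{6}$$

If $\chi\le1/2$, then $(1-\alpha)/\alpha\le1$. By Jensen's inequality,

$$\kappa\le(\mathbb E[fz^\alpha])^{(1-\alpha)/\alpha}=R^{\chi/(1-\chi)},$$

as required.

Now let $\alpha=-s<0$. We use two identities, both valid for any $\tau$:

$$y=(yz^s)^{\frac1{1+s}}(y/z)^{\frac s{1+s}},\qquad \mathbb E[y\,P(y/z)]=R.\tag{7}$$

The second follows from the symmetry of $J$. As $yz^s=f$, the first identity and Hölder's inequality give

$$z\le(Pf)^{\frac1{1+s}}\big(P(y/z)\big)^{\frac s{1+s}}.$$

Solve for $P(y/z)$, multiply by $y=fz^{-s}$ and average. This yields

$$R\ge\mathbb E\big[fz^{-\psi/s}(Pf)^{-1/s}\big]=\mathbb E\big[f\,(y/f)^{\psi/s^2}(Pf)^{-1/s}\big].$$

If $\psi\le0$, the function $(v,v')\mapsto v^{\psi/s^2}(v')^{-1/s}$ is convex, being the exponential of a convex function. Jensen's inequality gives $R\ge R^{\psi/s^2}\kappa^{-1/s}$. Since $1-\psi/s^2=(1+s)/s^2$, we obtain $R\ge\kappa^{-s/(1+s)}$. ∎

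### C. A proof of the lower bound in Theorem 2

We will twice use the following observation. For exponents $b_1,b_2>0$ depending only on $\chi$,

$$R\gtrsim f_{\max}^{-b_1}\ \text{ and }\ R\gtrsim f_{\min}^{\,b_2}\quad\Longrightarrow\quad R\gtrsim F^{-b_1b_2/(b_1+b_2)}.\tag{8}$$

Indeed, the hypotheses give $R^{1/b_1+1/b_2}\gtrsim f_{\min}/f_{\max}\ge1/F$.

**Step 1: $\chi<1$ and $\tau=0$.** Theorem 1 covers $\alpha\ge1/2$. For $0<\alpha<1/2$, put

$$b_1=\frac{1-2\alpha}{1-\alpha},\qquad b_2=\frac{\alpha}{1-\alpha^2}.\tag{9}$$

Since $\kappa\ge1$ and $1-\alpha=(1-b_1)\alpha+b_1$, inequality (6) and Hölder's inequality give

$$1\le(\mathbb E[fz^\alpha])^{1-b_1}(\mathbb E[fz])^{b_1}\le R\,f_{\max}^{b_1}.$$

Next, $1/z\le P(1/y)$ by convexity. Hence

$$\mathbb E[y/z]\le\mathbb E[z/y]=\mathbb E[z^{1-\alpha}/f]\le R^{1-\alpha}/f_{\min}.$$

Another application of Hölder's inequality yields

$$1=\mathbb E[yz^{-\alpha}]\le R^{1-\alpha}(\mathbb E[y/z])^\alpha\le R^{1-\alpha^2}f_{\min}^{-\alpha}.$$

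Thus (8) applies. The resulting exponent of $1/\Delta$ is

$$\frac{\alpha b_1b_2}{b_1+b_2}=\frac{\alpha^2(1-2\alpha)}{(1-\alpha)(1-2\alpha^2)}=\lambda(\chi).$$

**Step 2: $\chi<1$ and $\tau>0$.** Let $\tilde x,\tilde e_0,\tilde R$ refer to the same graph with $\tau=0$. If $t=\min_ix_i/\tilde x_i$, then (2) gives $t\ge t^\alpha$, so $x\ge\tilde x$. Also $x\ge\tau^\alpha$. Since $\mathbb Ed^\alpha=\tilde e_0^{\,1-\alpha}$, equation (3) gives

$$e_0\le\tau^\alpha+\tilde e_0^{\,1-\alpha}e_0^\alpha\le\tau^\alpha+(1-\alpha)\tilde e_0+\alpha e_0 .$$

Hence $e_0\le\tilde e_0+\tau^\alpha/\chi$. Dividing by $\mathbb Ex$, we obtain $1/R\le1/\tilde R+1/\chi$. The claim follows from Step 1.

**Step 3: $\chi>1$ and $\tau\ge0$.** Here $\kappa\le1$. We may assume that $R\le4^{-s-1}$, for otherwise there is nothing to prove. Let

$$\Gamma=\{i:\ z_i\ge4\text{ and }(Pf)_i\le2\}.$$

Where $z<4$, we have $f=yu^s\le4^sy$, so $\mathbb E[f1_{z<4}]\le1/4$. Markov's inequality gives $\mathbb E[f1_{Pf>2}]\le1/2$. Therefore $\mathbb E[f1_\Gamma]\ge1/4$.

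Recall that $u$ lies between $1$ and $z$. Thus $fz^{-s}\le y\le f$ where $z\ge1$, and $yz^s\le f$ where $z<1$. On $\Gamma$, the first identity in (7) and Hölder's inequality now give

$$\frac z2\le z-Pf\le P(y1_{z<1})\le2^{\frac1{1+s}}\big(P(y/z)\big)^{\frac s{1+s}}.$$

So $P(y/z)\ge2(z/4)^{1+1/s}$ on $\Gamma$. By the second identity in (7),

$$R\ge2\cdot4^{-s}\,\mathbb E\big[f1_\Gamma\,(z/4)^{-\psi/s}\big].\tag{10}$$

If $\psi\le0$, the right side is at least $2\cdot4^{-s-1}$, contrary to our assumption. Hence $R>4^{-\chi}$ whenever $1<\chi\le\chi^\star$.

Suppose that $\psi>0$. Apply Jensen's inequality in (10), using $\mathbb E[f1_\Gamma]\ge1/4$ and $\mathbb E[fz]\le f_{\max}R$. We get $R\gtrsim(f_{\max}R)^{-\psi/s}$, that is,

$$R\gtrsim f_{\max}^{-\psi/(s^2-1)}.$$

For the other hypothesis of (8), convexity in (2) gives $\mathbb Ex\ge(\tau+d_{\max}\mathbb Ex)^{-s}$. Consequently,

$$R^{-1/s}\le\tau e_0^{1/s}+d_{\max}e_0^{1+1/s}R\le1+f_{\min}^{-1/s}R.$$

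The last step uses $\tau e_0^{1/s}\le1$, which follows from (3), and the definition of $f$. Since $R^{-1/s}\ge2$, we conclude that $R\gtrsim f_{\min}^{1/(1+s)}$. Now (8) gives the exponent

$$\frac{s\psi}{(s+1)(s^2-2)}=\lambda(\chi).\qquad∎$$

### D. A proof of the upper bound in Theorem 3

Let $0<\alpha<1$, so that $\kappa\le1$, and put $Q=\mathbb E[fu]$. By (5) and Jensen's inequality, $R\le Q^\alpha$. Using $u\le1+z$, symmetry and Hölder's inequality in turn, we get

$$Q\le1+\mathbb E[f(Pf)u^\alpha]\le1+\kappa^{1-\alpha}\big(\mathbb E[f(Pf)u]\big)^\alpha\le1+(FQ)^\alpha .$$

Thus either $Q<1$ or $Q\le2(FQ)^\alpha$. In both cases, $R\lesssim F^{\alpha^2/(1-\alpha)}=\Delta^{\mu(\chi)}$.

Now let $0<s<1$. Put $y^+=\max(1,\max_iy_i)$ and $y^-=\min(1,\min_iy_i)$. Then $y^-\le u\le y^+$, and (5) gives

$$y^+\le f_{\max}(y^-)^{-s},\qquad y^-\ge f_{\min}(y^+)^{-s}.$$

It follows that $(y^-)^{1-s^2}\ge f_{\min}f_{\max}^{-s}\ge1/F$. Hence

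$$R=\mathbb E[fu^{-s}]\le(y^-)^{-s}\le F^{s/(1-s^2)}=\Delta^{\mu(\chi)}.\qquad∎$$

### E. The examples for Theorems 2 and 3

By Lemma 3, it suffices to construct templates. We specify their degrees through $h=d^\alpha$, so that

$$x=h\,(Px)^\alpha,\qquad e_0=(\mathbb Eh)^{1/(1-\alpha)}.$$

There are three populations, listed in the order $O,A,B$. For $0<M\le1/5$ and $0<\eta\le1$, define

$$J^+(M)=\begin{pmatrix}*&M&0\\M&0&0\\0&0&2M^2\end{pmatrix},\qquad
J^-(M,\eta)=\begin{pmatrix}*&M&0\\M&0&M^2/4\\0&M^2/4&\eta M^2/4\end{pmatrix},$$

where $*$ makes the entries sum to one. In both cases, $w\asymp(1,M,M^2)$ and $(Px)_O\asymp x_O+Mx_A$. The remaining entries of $Px$ are

$$J^+:\quad(Px)_A=x_O,\qquad(Px)_B=x_B;$$

$$J^-:\quad(Px)_A=\frac{x_O+Mx_B/4}{1+M/4},\qquad(Px)_B=\frac{x_A+\eta x_B}{1+\eta}.$$

Complementing both $U$ and $V$ does not change the difference of the two sides of (4). So we may check (4) on upper level sets of $h$, whatever the sign of $\alpha$.

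- If $h_O<h_A<h_B$, then $J^+$ is strictly assortative. The sets to check are $\{B\}$ and $\{A,B\}$. The left side of (4) is $2M^2$, and the right side is at most $(M+2M^2)^2<2M^2$.
- If $h_O<h_B<h_A$, then $J^-$ is strictly disassortative. The sets are $\{A\}$ and $\{A,B\}$. The left side is at most $3M^2/4$, and the right side exceeds $M^2$.

Examples 1–4 have a large parameter $H$, with $h_{\max}/h_{\min}\asymp H$. We take $H$ to be a small constant multiple of $\Delta^{|\alpha|}$, so that the degree ratio is less than $\Delta$. When $|\alpha|<1$, Lemma 1 shows that $T(\hat x)\asymp\hat x$ implies $x\asymp\hat x$.

**Example 1: adverse, $1/2<\chi<1$.** With $b_1,b_2$ as in (9), take $J^+(M)$ and

$$h=(1,H/2,H),\qquad M=H^{-b_2/(b_1+b_2)},\qquad K=MH\ge1.$$

Let $\hat x=(K^{b_2},\,HK^{\alpha b_2},\,H^{1/(1-\alpha)})$. Since $1+\alpha b_2=b_2/\alpha$, we have $(P\hat x)_O\asymp K^{b_2/\alpha}$. It follows that $T(\hat x)\asymp\hat x$. Also $\mathbb Eh\asymp K$. Therefore

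$$R\asymp\frac{K^{b_2/\alpha}+M^2H^{1/(1-\alpha)}}{K^{1/(1-\alpha)}}=K^{-b_2}+M^{b_1}=2H^{-b_1b_2/(b_1+b_2)}\asymp\Delta^{-\lambda(\chi)}.$$

**Example 2: adverse, $\chi>\chi^\star$.** Here we choose the NE first and read off the degrees. Let $q=(s^2-2)/(s-1)$, which exceeds one because $\psi>0$. Define $\varepsilon>0$ by $(4(1+s))^s\varepsilon^{s-1}=1/2$. Take $J^-(M,\eta)$ with

$$M=H^{-1/q},\qquad x=\big(1,\ \varepsilon M^{(2-s)/(s-1)},\ M^{-2}\big),\qquad\eta=s\,x_A/x_B .$$

As $H\to\infty$, both $Mx_A=\varepsilon M^{1/(s-1)}$ and $\eta=s\varepsilon M^{s/(s-1)}$ tend to zero. Hence

$$(Px)_O\to1,\qquad(Px)_A\sim\frac1{4M},\qquad(Px)_B\sim(1+s)x_A .$$

Set $h=x(Px)^s$, which makes $x$ an NE. Then

$$h_O\to1,\qquad h_A\sim4^{-s}\varepsilon H,\qquad h_B\sim((1+s)\varepsilon)^sH\sim h_A/2 .$$

So the template is strictly disassortative for large $H$. Moreover, $\mathbb Ex\to5/4$ and $\mathbb Eh\asymp MH=H^{\psi/(s^2-2)}$. This gives

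$$R\asymp H^{-\psi/((s+1)(s^2-2))}\asymp\Delta^{-\lambda(\chi)}.$$

Finally, the matrix $S$ of Lemma 3 converges to

$$\begin{pmatrix}1&0&0\\0&0&1\\0&\frac1{1+s}&\frac s{1+s}\end{pmatrix}.$$

The eigenvalues of $\alpha S$ thus tend to $-s$, $-s$ and $s/(1+s)<1$. So Lemma 3(a) applies for large $H$, which completes the proof of Theorem 2. ∎

**Example 3: favorable, $\chi<1$.** Take $J^-(1/H,1)$ and $h=(1,H,H/2)$. Let

$$\hat x=\big(H^{\alpha^3/\chi},\ H^{1+\alpha^2/\chi},\ H^{1/\chi}\big).$$

Using $1/\chi=1+\alpha/\chi$, we find that $P\hat x\asymp(H^{\alpha^2/\chi},H^{\alpha/\chi},H^{1/\chi})$. Hence $T(\hat x)\asymp\hat x$. Since $\mathbb Eh\asymp1$,

$$R\gtrsim w_Ax_A\asymp H^{\alpha^2/\chi}\asymp\Delta^{\mu(\chi)}.$$

**Example 4: favorable, $1<\chi<2$.** Take $J^+(1/5)$ and $h=(1,H/2,H)$. The vector

$$\hat x=\big(H^{-s/(1-s^2)},\ H^{1/(1-s^2)},\ H^{1/(1+s)}\big)$$

satisfies $P\hat x\asymp(\hat x_A,\hat x_O,\hat x_B)$, and so $T(\hat x)\asymp\hat x$. Since $\mathbb Eh\asymp H$,

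$$R\asymp H^{\frac1{1-s^2}-\frac1{1+s}}=H^{s/(1-s^2)}\asymp\Delta^{\mu(\chi)}.$$

**Example 5: favorable, $\chi\ge2$.** Use the template of Example 4 with $H=4^{s^2+1}$. Its degree ratio is $4^{s+1/s}\le4^\chi$. An NE of this template would satisfy

$$x_O=\Big(\frac{13x_O+5x_A}{18}\Big)^{-s},\qquad x_A=\frac H2\,x_O^{-s}.$$

The first equation gives $x_O\le(x_O/2)^{-s}$, so $x_O\le2$. The second then gives $x_A\ge1$. The first also gives $x_O\le(x_A/4)^{-s}$. Substituting this into the second yields $x_A\ge2x_A^{s^2}\ge2x_A$, which is impossible. Lemma 3(b) completes the proof of Theorem 3. ∎

## VIII. Numerical Results

Table II evaluates the exponents. They are small near $\chi=1$, where a large reversal needs a very wide range of degrees.

| $\chi$ | $1/4$ | $1/2$ | $2/3$ | $3/2$ | $2$ | $3$ |
|---|---|---|---|---|---|---|
| Order of $R_-(\Delta)$ | $1$ | $1$ | $\Delta^{-1/14}$ | $1$ | $1$ | $\Delta^{-1/3}$ |
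| Order of $R_+(\Delta)$ | $\Delta^{27/16}$ | $\Delta^{1/4}$ | $\Delta^{1/18}$ | $\Delta^{1/3}$ | $\infty$ | $\infty$ |

*Table II. Worst reversals for large $\Delta$.*

We add two examples with $\tau=0$ that can be checked by hand.

### A. A disassortative graph with ineffective measures

Let $\chi=1/2$. Take a disjoint union of cycles and stars $K_{1,4096}$, in which the degrees $(1,2,4096)$ have weights $w=(0.01,0.98,0.01)$. This is the most disassortative mixing for these degrees, and it is an instance of the example in Section I.

The NE is $x=(16,2,256)$. Hence $\mathbb Ex=4.68$, while $e_0=(0.65+0.98\sqrt2)^2\approx4.145$. The ARE is about 13 percent above its neutral value.

### B. An assortative graph with effective measures

Let $\chi=3/2$. Take disjoint copies of $K_2$, $K_{2,16}$ and $K_{18}$, in which the degrees $(1,2,16,17)$ have weights $w=(3,1,1,3)/8$. This graph is assortative, and its assortativity coefficient is about $0.59$.

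The NE is $x=(1,2^{2/3},2^{-7/3},17^{-1/3})$. Hence $\mathbb Ex\approx0.744$, while $e_0\approx0.700$. The predicted benefit becomes a loss of about 6 percent, although every degree is below 20.

## IX. Conclusion

Under power-law responses and the balance equation (1), we determined the order of the worst deviation from each of the four predictions in [2]. Near neutrality, their direction changes only at $\chi=1$. Globally, the predictions of harm have two further thresholds, $1/2$ and $(3+\sqrt5)/2$, and the predictions of benefit fail for every $\chi\ne1$.

We have not found the best constants when $\tau>0$. The worst reversal for a prescribed degree distribution, such as a power law, also remains open.
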